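# Randomization asymptotically beats determinism for fully online scheduling with uniform testing on any number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Chen, Lin and Wang showed that on two machines, a randomized algorithm for fully online scheduling with testing outperforms every deterministic one. We ask whether this persists on more machines. For unit-length tests and asymptotic competitive ratios, in which an additive constant is allowed, we prove that it does for every number $m\ge2$ of machines.

Let $R_m(a)$ be the larger root of $(z-1)(z+1-a)=(1-\frac1m)z$, and let $\varphi$ be the Golden ratio. In the above setting, the optimal deterministic ratio is exactly $R_m(\varphi)$, which tends to about $2.3557$ as $m$ grows. The optimal ratio that a randomized algorithm can guarantee with high probability is exactly $R_m(4/3)$, which tends to about $2.1805$. The optimal expected ratio lies between $\frac{118m-64}{57m-3}$ and $R_m(4/3)$.

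We also raise the lower bounds for general testing times without an additive constant. On two machines, the deterministic bound rises from $2.2117$ to $2.375$ and the randomized bound from $1.6522$ to $1.6969$. As $m\to\infty$, they rise from $2$ to $2.5$ and from $2$ to $2.0701$, respectively.

**Keywords:** Multiprocessor scheduling; scheduling with testing; makespan; randomized algorithm; asymptotic competitive ratio

## 1 Introduction

In *fully online multiprocessor scheduling with testing* [3, 8], jobs $J_1,J_2,\ldots,J_n$ are presented one at a time to $m$ identical machines. The job $J_j$ shows a testing time $t_j$ and an upper bound $u_j$ on its hidden processing time $p_j$. The scheduler must at once choose a machine and decide whether to test the job. The job then occupies that machine for $t_j+p_j$ time if tested, and for $u_j$ time otherwise. The goal is to minimize the makespan. The problem is denoted $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$, and its restriction to $t_j=1$ is the *uniform testing case*.

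On one machine, random testing decisions lower the optimal competitive ratio from $\varphi=\frac{\sqrt5+1}2$ to $\frac43$ [2, 5]. Gong et al. [8] proved that randomization still helps on two machines. They also showed that the single-machine coin flips give an unbounded ratio as $m$ grows, because one unlucky job can determine the makespan. This raises the question studied here:

> *Does randomization beat every deterministic algorithm for every number of machines, and by how much?*

We answer it in the uniform testing case for *asymptotic* ratios, where the guarantee may contain an additive constant. Ratios without such a constant are called *strict*. All ratios quoted in the next three subsections are strict.

### 1.1 Previous work on fully online case

Albers and Eckl [3] combined the threshold $\varphi$ on $u_j/t_j$ with list scheduling [9] and obtained the ratio $\varphi(2-\frac1m)$. They proved deterministic lower bounds of $2$ for uniform testing, and of $2.0953$ for general testing on two machines.

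Gong et al. [8] mixed deterministic algorithms non-uniformly. Their expected ratio tends to $3.1490$ for many machines and is $2.1839$ for two. They raised the deterministic two-machine lower bound to $2.2117$, which gives their separation.

For expected ratios, they state lower bounds of $1.6522$, $1.6682$ and $2-\frac1m$ for $m=2$, $m=3$ and $m\ge4$, respectively. The instances behind these three bounds choose processing times in response to the algorithm, whereas Yao's principle needs a distribution fixed in advance. Our randomized lower bounds use fixed distributions and imply all three.

### 1.2 Previous work on semi-online case

When all pairs $(t_j,u_j)$ are known at the start, Albers and Eckl [3] obtained the ratios $3.1016$ for general testing and $3$ for uniform testing. These were later reduced to $2.8019$ and $2.5276$ [7]. The deterministic lower bound $2-\frac1m$ in [3] conceals one long job among many short ones, as in non-clairvoyant scheduling [12]. We use this device too.

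### 1.3 Other related work

For online makespan minimization without testing, the review in [8] records an unconditional advantage of randomization only for $2\le m\le5$. Algorithms that improve on list scheduling for that problem deliberately keep the loads unequal [1, 4, 6], and we borrow this general idea. Recent work on testing has largely concerned the sum of completion times, see for example [10, 11].

### 1.4 Our results

For $m\ge2$ and $a\in\{\frac43,\varphi\}$, define
$$R_m(a)=\frac12\left(a+1-\frac1m+\sqrt{\Big(a+1-\frac1m\Big)^2-4(a-1)}\right).$$
For uniform testing and every $m\ge2$, we prove the following about the optimal asymptotic ratios (Theorems 1–3).

- The deterministic ratio equals $R_m(\varphi)$.
- The high-probability ratio equals $R_m(4/3)$, which is strictly smaller.
- The expected ratio lies between $\frac{118m-64}{57m-3}$ and $R_m(4/3)$.

| $m$ | 2 | 3 | 4 | 10 | $\to\infty$ |
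|---|---|---|---|---|---|
| $R_m(\varphi)$ | 1.7686 | 1.9712 | 2.0694 | 2.2424 | 2.3557 |
| $R_m(4/3)$ | 1.6287 | 1.8165 | 1.9087 | 2.0725 | 2.1805 |
| expected ratio at least | 1.5495 | 1.7261 | 1.8133 | 1.9682 | 2.0701 |

The algorithms also work for general testing times, with an additive term proportional to the longest test. They stack jobs of predictable length on a fixed subset of the machines. The time lost through wrong testing decisions then does less to delay jobs of unpredictable length.

Asymptotic lower bounds are also strict lower bounds. Together with Theorems 4–6, which use non-uniform tests, they improve the strict bounds for general testing as follows.

| Algorithms | Machines | Previous lower bound | This paper |
|---|---|---|---|
| deterministic | $m=2$ | 2.2117 [8] | $19/8=2.375$ |
| deterministic | $m\ge4$ | 2 [3] | $\max\{R_m(\varphi),\ \frac52-\frac5{m+2}\}$ |
| randomized | $m=2$ | 1.6522 [8] | $56/33>1.6969$ |
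| randomized | $m=3$ | 1.6682 [8] | $145/84>1.7261$ |
| randomized | $m\ge4$ | $2-\frac1m$ [3, 8] | $\frac{118m-64}{57m-3}$ |

In particular, the two-machine ratio $\frac32\varphi\approx2.4271$ of Albers and Eckl is within $2.2\%$ of the deterministic optimum. We do not improve the strict upper bounds, and we do not separate the strict ratios for $m\ge3$.

Section 2 gives the definitions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 concludes.

## 2 Preliminaries

Let $r_j=u_j/t_j$, with $r_j=\infty$ if $t_j=0$. An optimal offline schedule spends $\rho_j=\min\{u_j,t_j+p_j\}$ time on $J_j$, and an algorithm $A$ spends $p_j^A\ge\rho_j$. Their makespans are $C^*$ and $C^A$. The *volume* of a set of jobs is the sum of their $\rho_j$. We have
$$C^*\ge\max\Big\{\frac1m\sum_j\rho_j,\ \max_j\rho_j\Big\}.\tag{1}$$

**Definition 1.** Fix $m$. An algorithm $A$ is *asymptotically $c$-competitive*

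- *deterministically*, if it is deterministic and there is a constant $b$ such that $C^A\le cC^*+b$ on every instance;
- *in expectation*, if there is a constant $b$ such that $E[C^A]\le cC^*+b$ on every instance;
- *with high probability*, if for every $\eta>0$ there is a constant $b$ such that $\Pr[C^A>cC^*+b]\le\eta$ on every instance.

In each sense, the *optimal asymptotic ratio* is the infimum of the achievable $c$. The strict versions of the first two notions require $b=0$.

We use two testing rules.

- **Rule D**, with $a=\varphi$: test $J_j$ if and only if $r_j>\varphi$.
- **Rule R**, with $a=\frac43$: do not test $J_j$ if $r_j\le1$. Otherwise test it with probability $\min\{1,r_j/3\}$, independently of the other jobs.

Rule D is from [2, 5], and Rule R is a truncated variant of the randomized rule there.

**Lemma 1.** A tested job has $p_j^A\le(1+\frac1{r_j})\rho_j$. Under Rule D, $p^A_j\le\varphi\rho_j$. Under Rule R, $E[p_j^A]\le\frac43\rho_j$ and $\mathrm{Var}[p_j^A]\le t_j\rho_j$.

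*Proof.* If a tested job has $p^A_j>\rho_j$, then $\rho_j=u_j$ and $p_j^A\le t_j+u_j$. This gives the first claim. An untested job has $p_j^A\le\max\{1,r_j\}\rho_j$. These two bounds settle Rule D, and they settle Rule R unless $1<r_j<3$.

In the remaining case, write $r=r_j$. If $\rho_j=u_j$, then $E[p_j^A]\le u_j+\frac r3t_j=\frac43\rho_j$. Otherwise,
$$E[p_j^A]\le\Big(\frac r3+\big(1-\frac r3\big)r\Big)\rho_j=\frac{4-(r-2)^2}3\,\rho_j\le\frac43\rho_j.$$
The two possible values of $p_j^A$ differ by at most $2t_j$. So the variance is at most $t_j^2\le t_j\rho_j$. $\square$

The number $R_m(a)$ is the larger root of
$$q_a(z)=(z-1)(z+1-a)-\Big(1-\frac1m\Big)z.$$

**Lemma 2.** Let $R=R_m(a)$. Then $a<R<\min\{m,a+1\}$, the polynomial $q_a$ is negative on $[1,R)$, and
$$m-\frac{(a-1)m}R=\frac{m-1}{R-1}.\tag{2}$$
Moreover, $R_m(4/3)<R_m(\varphi)$.

*Proof.* The values $q_a(1)=\frac1m-1$ and $q_a(a)=\frac am-1$ are negative. The values $q_a(m)=(m-1)(m-a)$ and $q_a(a+1)=a-1+\frac{a+1}m$ are positive. This proves the first two claims, and Eq. (2) is a rearrangement of $q_a(R)=0$.

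For $z>1$ we have $q_\varphi(z)<q_{4/3}(z)$. Hence $q_\varphi(R_m(4/3))<0$, which proves the last claim. $\square$

## 3 Deterministic and randomized algorithms

Fix a constant $K\ge3$. Call $J_j$ *narrow* if $r_j\le K$, and *wide* otherwise. Let $\tau=\max_jt_j$ and $B=(K+1)\tau$. These two quantities are used only in the analysis.

A narrow job takes at most $B$ time, but a substantial fraction of that time may be wasted. A wide job may be very long. However, both rules test it, so it takes at most $(1+\frac1K)\rho_j$ time.

Choose one of the two rules, with its value of $a$, and set
$$R=R_m(a),\qquad \nu=\frac{am}R,\qquad\kappa=\frac{(a-1)m}R,\qquad k=\lfloor\nu\rfloor .$$
Since $\nu-\kappa=m/R>1$ and $R>a$, we have $0<\kappa<k\le\nu<m$.

> **Algorithm Stack.** Let $N$ be the time spent so far on narrow jobs, and let $H$ be the current total load of the machines $M_1,\ldots,M_k$. For each arriving job:
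>
> 1. Decide by the chosen rule whether to test it.
> 2. If the job is narrow and $H\le kN/\nu$, assign it to the least loaded of $M_1,\ldots,M_k$.
> 3. Otherwise, assign it to the least loaded of all $m$ machines.

Let $X$ be the time spent so far on wide jobs, and define the *weight* $W=N/a+X$. Put $\lambda=\frac{R-1}{m-1}$. Then $\lambda<1$ and $\lambda m+1-\lambda=R$. The next two lemmas hold for every outcome of the coin flips.

**Lemma 3.** At all times, the smallest machine load is at most $\lambda(W+B)$.

*Proof.* We first show by induction that
$$H\ge kN/\nu-B.\tag{3}$$
This holds initially, and a wide job does not change the right side. A narrow job taking time $s\le B$ raises the right side by $ks/\nu\le s$. If the job is assigned in Step 2, then $H$ rises by $s$. Otherwise, $H>kN/\nu$ held before the job arrived. In both cases Eq. (3) is preserved.

Let $y$ be the smallest load. We bound a fraction $\kappa/k$ of $H$ by Eq. (3), and the rest by $H\ge ky$. This gives
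$$N+X\ \ge\ H+(m-k)y\ \ge\ \frac\kappa\nu N-B+(m-\kappa)y .$$
Since $\kappa/\nu=1-1/a$, it follows that $(m-\kappa)y\le W+B$. By Eq. (2), $m-\kappa=1/\lambda$. $\square$

**Lemma 4.** Let $W$ be the final weight. Suppose that $\Lambda\ge W/m$ and that no wide job takes more than $\Lambda$ time. Then $C^A\le R\Lambda+2B$.

*Proof.* A job assigned in Step 2 starts by time $H/k\le N/\nu\le RW/m$, where $H$ and $N$ are taken at its arrival. By Lemma 3, a narrow job assigned in Step 3 starts by time $\lambda(W+B)\le R\Lambda+B$. Each of these jobs takes at most $B$ time.

Now consider a wide job taking time $s$. The weight before its arrival is at most $W-s$, so it finishes by time
$$\lambda(W-s+B)+s\le(\lambda m+1-\lambda)\Lambda+B=R\Lambda+B.\qquad\square$$

**Theorem 1.** Let $m\ge2$ and $K\ge3$, and consider any instance whose testing times are at most $\tau$. With Rule D, Algorithm Stack satisfies
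$$C^A\le\big(R_m(\varphi)+\tfrac4K\big)C^*+4K\tau .$$
With Rule R, it satisfies
$$E[C^A]\le\big(R_m(\tfrac43)+\tfrac4K\big)C^*+4K\tau$$
and, for every $\eta\in(0,1)$,
$$\Pr\Big[C^A>\big(R_m(\tfrac43)+\tfrac4K\big)C^*+4K\tau/\eta\Big]\le\eta .$$

*Proof.* Note that $R<3$ and $2B\le3K\tau$. Under Rule D, Lemma 1 and Eq. (1) allow $\Lambda=(1+\frac1K)C^*$ in Lemma 4. This proves the first bound.

Under Rule R, let $Z=|N-E[N]|$ for the final value of $N$. Lemma 1 and Eq. (1) now allow $\Lambda=(1+\frac1K)C^*+\frac Z{am}$. Since $R<m$, Lemma 4 gives
$$C^A\le\big(R+\tfrac3K\big)C^*+3K\tau+\frac{R}{am}Z .$$
By independence and Lemma 1, $E[Z^2]\le\tau\sum_j\rho_j\le m\tau C^*$. Therefore $E[Z]\le\sqrt{m\tau C^*}$, and by Chebyshev's inequality $Z\le\sqrt{m\tau C^*/\eta}$ with probability at least $1-\eta$.

Finally, $R/a<2$, and for $0<\eta\le1$ we have
$$\frac2m\sqrt{m\tau C^*/\eta}\le\frac{C^*}K+\frac{K\tau}\eta .$$
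The two remaining bounds follow. $\square$

## 4 Lower bounds on competitive ratios

### 4.1 On asymptotic ratios for uniform testing

Our instances first make the algorithm waste time, and then present jobs of which any one could be long. Throughout this subsection and the next, $m$ is fixed and $s$ is an integer tending to infinity.

**Instance 1.** All tests have length $1$. The *prefix* consists of jobs released for as long as the volume so far is at most $s-2$. They are the hard single-machine jobs of [5].

- Against a deterministic algorithm, let $a=\varphi$. Each job has $u_j=\varphi$. It has $p_j=\varphi$ if the algorithm tests it, and $p_j=0$ otherwise.
- Against a randomized algorithm, let $a=\frac43$. Each job has $u_j=2$. Its processing time is uniform on $\{0,2\}$, independently of the other jobs and of the algorithm.

The prefix is followed by $n$ *probes*, each with $u_j=s^2$ and $p_j=0$.

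The prefix has volume in $(s-2,s]$, and each of its jobs has $\rho_j\le2$. Its optimal makespan is thus at most $s/m+2$. Let $L$ be the time the algorithm spends on the prefix.

**Lemma 5.** $L\le2s$ and $E|L-as|=O(\sqrt s)$.

*Proof.* Every prefix job has $p_j^A\le2\rho_j$. In the deterministic case, $p_j^A=\varphi\rho_j$ exactly.

In the randomized case, given the past, $E[\rho_j]=\frac32$ and $E[p_j^A]=2$ under either testing decision. The partial sums of $p_j^A-\frac43\rho_j$ therefore form a martingale with bounded increments. It is stopped after at most $s$ steps, so its final value has second moment $O(s)$. $\square$

The *credited load* of a machine is its load after the prefix plus the number of probes it has received. This never exceeds its true load. Let $h_i$ be the credited load of the machine chosen for the $i$-th probe, just before that probe is added.

**Lemma 6.** Let $\max\{1,\frac{s+i}{m-1}\}\le P\le s^2$. End Instance 1 at the $i$-th probe, and change the processing time of that probe to $P-1$. On the resulting instance, $C^*\le P+2$ and, with the same coin flips, $C^A\ge h_i+P$.

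*Proof.* The change is invisible until the probe has been assigned, and the probe takes at least $P$ time whether or not it is tested. Offline, give the probe its own machine and list-schedule the other jobs on the remaining $m-1$ machines. $\square$

**Theorem 2.** For uniform testing and every $m\ge2$, the optimal deterministic asymptotic ratio is $R_m(\varphi)$, and the optimal asymptotic ratio with high probability is $R_m(4/3)$.

*Proof.* The upper bounds follow from Theorem 1 with $\tau=1$ and $K\to\infty$.

We prove the two lower bounds together. Suppose an algorithm is asymptotically $c$-competitive with high probability, where $1<c<R_m(a)$ and $a$ is as in Instance 1. A deterministic guarantee is a special case of this. Fix $\eta>0$ and the corresponding constant $b$, and set
$$P=\frac{cs}{m(c-1)},\qquad n=\lfloor(m-1)P-s\rfloor,\qquad Y=\frac{cs}m+2c+b .$$
Since $c<m$, the number $n$ is positive for large $s$.

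Apply the guarantee to the prefix. With probability at least $1-\eta$, every load after the prefix is at most $Y$. Let $F$ be the indicator that this fails.

Next apply the guarantee to the instances of Lemma 6. For each $i\le n$, with probability at least $1-\eta$,
$$h_i\le(c-1)P+2c+b=Y.$$

A probe with $h_i\le Y$ leaves its machine with credited load at most $Y+1$. Summing the final credited loads therefore gives
$$L+n\le m(Y+1)+2sF+|\{i:h_i>Y\}| .$$
Taking expectations and using Lemma 5, we obtain $as+n\le cs+\eta(2s+n)+o(s)$. Divide by $s$, let $s\to\infty$, and then let $\eta\to0$. The result is
$$a-1+\frac{c(m-1)}{m(c-1)}\le c .$$
This says that $q_a(c)\ge0$, contradicting Lemma 2. $\square$

Theorems 1 and 2, together with Lemma 2, answer our question. For uniform testing and every $m\ge2$, randomization strictly lowers the optimal asymptotic ratio, both in expectation and with high probability.

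A mixture of finitely many deterministic algorithms, as used in [8], cannot give the high-probability improvement. Taking $\eta$ below the smallest mixing probability shows that every component would have to meet the guarantee by itself.

### 4.2 On expected competitive ratios

An algorithm judged in expectation may sometimes put a probe on a heavily loaded machine. To account for this, we track the sum of the squared loads.

**Theorem 3.** For uniform testing and every $m\ge2$, an algorithm that is asymptotically $c$-competitive in expectation has $c\ge\frac{118m-64}{57m-3}$.

*Proof.* Use the randomized Instance 1 with $n=4s$. Let $Q_i$ be the sum of the squared credited loads after $i$ probes, and let $C_0\le2s$ be the makespan after the prefix. Then
$$Q_0\le LC_0\le\tfrac43sC_0+2s\,|L-\tfrac43s| .$$
Since $E[C_0]\le cs/m+O(1)$, Lemma 5 gives $E[Q_0]\le\frac{4c}{3m}s^2+o(s^2)$.

Lemma 6 with $P=\frac{s+i}{m-1}$ gives $E[h_i]\le(c-1)\frac{s+i}{m-1}+O(1)$, uniformly in $i$. As $Q_i=Q_{i-1}+2h_i+1$, we get
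$$E[Q_n]\le\Big(\frac{4c}{3m}+\frac{24(c-1)}{m-1}\Big)s^2+o(s^2).$$

By the Cauchy–Schwarz inequality, $Q_n\ge(L+4s)^2/m$. Hence $E[Q_n]\ge\frac{256}{9m}s^2-o(s^2)$. Comparing the two estimates yields
$$256(m-1)\le12c(m-1)+216m(c-1),$$
which is the claimed bound. $\square$

**Theorem 4.** For general testing on two machines, every randomized algorithm has strict expected competitive ratio at least $\frac{56}{33}$.

*Proof.* Let $c$ be the ratio, and release the randomized prefix of Instance 1. The larger load has expectation at most $cs/2+O(1)$. By Lemma 5, the smaller load has expectation at least $(\frac43-\frac c2)s-o(s)$.

Append one job with $t=s/2$, $u=s$, and $p$ independent and uniform on $\{0,s\}$. Its expected time is $s$ under either testing decision. Thus $E[C^A]\ge(\frac73-\frac c2)s-o(s)$.

The optimal makespan is at most $\frac34s+2$ if $p=0$, and at most $s$ if $p=s$. Letting $s\to\infty$ gives $\frac73-\frac c2\le\frac78c$, that is, $c\ge\frac{56}{33}$. $\square$

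### 4.3 On deterministic competitive ratios for general testing

Unless stated otherwise, the adversary in this subsection answers as in [5, 8]. It sets $p=u$ if the job is tested and $p=0$ if it is not. For $t\le u$, a tested job then takes time $t+u$ and has volume $u$. An untested job takes time $u$ and has volume $t$.

**Theorem 5.** For general testing and $m\ge4$, every deterministic algorithm has strict competitive ratio at least $\frac52-\frac5{m+2}$.

*Proof.* Let $T=2+\frac4m$ and $z=5-T$, so that $2\le z<3$ and the claimed bound equals $5/T$. Suppose the ratio is $c<5/T$. Choose $0<\delta<\frac1{2m}$ with $c(T+\delta)<5$. Whenever $C^*\le T+\delta$, the algorithm must keep every load below $5$.

First release jobs with $(t,u)=(1,2)$ until their volume $\sigma$ is at least $2m-3$. Then $\sigma\le2m-2$, so offline they fit on $m-1$ machines with loads at most $2$. Each nonempty machine of the algorithm therefore holds one of the following:

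- one untested job, with load $2$ and volume $1$;
- two untested jobs, with load $4$ and volume $2$;
- one tested job, with load $3$ and volume $2$.

Write $\ell_1,\ldots,\ell_m$ for the loads, and let $\Psi=\sum_i\min\{\ell_i,z+\delta\}$. The three cases show that $\Psi\ge z\sigma/2$ at this point.

Next release $\lceil((m-1)T-\sigma)/\delta\rceil$ jobs with $t=\delta$, $u=5$ and $p=0$, regardless of the testing decisions. The adversary could stop at any one of them and give it $p=T-\delta$ instead. Offline, that job gets its own machine. The earlier jobs of this second phase are list-scheduled on the other machines, so $C^*\le T+\delta$.

Hence the algorithm must put each of these jobs on a machine with load below $5-T=z$. Each of them raises $\Psi$ by at least $\delta$. At the end,
$$m(z+\delta)\ge\Psi\ge\big(\tfrac z2-1\big)\sigma+(m-1)T\ge\big(\tfrac z2-1\big)(2m-3)+(m-1)T=mz+\tfrac12+\tfrac2m .$$
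This contradicts $\delta<\frac1{2m}$. $\square$

**Theorem 6.** For general testing on two machines, every deterministic algorithm has strict competitive ratio at least $\frac{19}8$.

We examine the position in which the algorithm's smaller load is as large as possible relative to the volume. Four more jobs, none of which the algorithm can afford to test, make that relative load still larger.

Suppose for contradiction that an algorithm has ratio $c<\frac{19}8$, and put $\gamma=\frac{19}{16}$. Start with $n_0$ jobs having $(t,u)=(1,\varphi)$. Afterwards release only *legal* jobs, namely those with $0<t\le u\le S$, where $S$ is the current volume.

A *position* $(x,y;S)$ lists the two loads $x\le y$ and the volume. It is *reachable* if it occurs after the first $n_0$ jobs and finitely many legal jobs. A job has four possible *successor* positions, since it is tested or untested and goes to the *low* or the *high* machine.

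For every $v\in[0,S]$, some subset of the released jobs has volume in $[v-\varphi,v]$. This holds after the first $n_0$ jobs, and it is preserved by adding a job of volume at most $S$. Hence $C^*\le S/2+\varphi$. For large enough $n_0$, every reachable position therefore satisfies
$$y<\gamma S.\tag{4}$$
Let $\xi\le\gamma$ be the supremum of $x/S$ over the reachable positions.

**Lemma 7.** $\xi\ge0.76$.

*Proof.* Suppose that $x<0.76S$ in every reachable position. We rescale to $S=1$ before each job. As long as all jobs have $u=\varphi t$, we have $x+y=\varphi$, and so $d=y-x>0.098$.

While $d\le0.522$, release the job with $u=0.77d$ and $t=u/\varphi$. On the low machine, it would leave a rescaled load difference of
$$\frac{0.23d}{1+0.77d/\varphi}<0.097\ \ \text{(untested)}\qquad\text{or}\qquad\frac{(0.77\varphi-1)d}{1+0.77d}<0.092\ \ \text{(tested)}.$$
Both are impossible, so the job goes to the high machine. There it takes some time $e\in[0.075,0.651]$ and raises $d$ by $e(1-d/\varphi)/(1+e/\varphi)>0.03$. Eventually $d>0.522$, and we have a position with $x+y=\varphi$ and $1.07<y<\gamma$.

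Now release the legal job with $t=0.2$ and $u=\frac{25}{19}y-1\in(0.4,0.57)$.

*If it is tested*, the volume becomes $S'=\frac{25}{19}y$. On the high machine it creates the load $\frac{44}{19}y-0.8>\frac{25}{16}y=\gamma S'$. On the low machine it creates the load $\varphi-0.8+\frac6{19}y\ge y$, so the smaller load is $y=0.76S'$.

*If it is untested*, the volume becomes $S'=1.2$. On the high machine it creates a load above $1.47>\gamma S'$. On the low machine it creates the load $\varphi-1+\frac6{19}y>0.95$, so both loads exceed $0.76S'$.

Each of the four successors contradicts Eq. (4) or our supposition. $\square$

The supremum $\xi$ need not be attained, so we pass to a closure. Consider all triples $(x,y;S)$ with $0\le x\le y$ and $S>0$ such that some reachable position $(x',y';S')$ has $x/S\le x'/S'$ and $y/S\le y'/S'$. Let $\mathcal P$ be the closure of this set within $S>0$. Then $(\xi,\xi;1)\in\mathcal P$, and every triple in $\mathcal P$ satisfies
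$$x\le\xi S\quad\text{and}\quad y\le\gamma S.\tag{5}$$

**Lemma 8.** Let $(x,y;S)\in\mathcal P$ and $0<t<u\le S$. Suppose that each of the two tested successors $(x',y';S')$ under the job $(t,u)$ has $x'\ge\xi S'$ or $y'\ge\gamma S'$. Then one of the two untested successors lies in $\mathcal P$.

*Proof.* First, every legal job has some successor in $\mathcal P$. To see this, take reachable positions whose loads, after rescaling to volume $S$, are at least $x-\varepsilon$ and $y-\varepsilon$. Offer the correspondingly scaled job. One of the four responses occurs for arbitrarily small $\varepsilon$. The sorted loads of a successor are monotone and continuous in the old loads, so the same response takes $(x,y;S)$ into $\mathcal P$.

Apply this to the job $(t+\delta,u-\delta)$ for small $\delta>0$. Its tested successors have the same loads as those of $(t,u)$ but a smaller volume, so they violate Eq. (5). Thus one of its untested successors lies in $\mathcal P$. Let $\delta\to0$. $\square$

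*Proof of Theorem 6.* We apply Lemma 8 four times, starting from $(\xi,\xi;1)$.

**Job 1** has $u_1=1$ and $t_1=\frac{11}8-\xi\in(0,1)$. If it is tested, the volume becomes $2$ and a load becomes $\frac{19}8=2\gamma$. The two untested successors coincide, so
$$\big(\xi,\ 1+\xi;\ \tfrac{19}8-\xi\big)\in\mathcal P.$$
Eq. (5) now gives $\xi\le\frac{233}{280}$. Together with Lemma 7, this yields $0.76\le\xi\le\frac56$, which we use from here on.

**Job 2** has $u_2=\xi+\frac1\xi-\frac{11}8\in[0.658,0.701]$ and $t_2=1-u_2$.

- If it is tested, the volume becomes $S'=1+\frac1\xi$. On the low machine, it makes both loads equal to $1+\xi=\xi S'$. On the high machine, it creates the load $2+\xi>2.75\ge\gamma S'$.
- If it is untested on the high machine, it creates a load above $2.41$ while the volume is at most $1.957$. This violates Eq. (5).

Write $w=\xi+u_2=2\xi+\frac1\xi-\frac{11}8$. This is increasing in $\xi$ and lies in $[1.4607,1.4917]$. We conclude that
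$$\big(w,\ 1+\xi;\ \tfrac{27}8-w\big)\in\mathcal P.$$

**Job 3** has $u_3=\frac{27}8-w$, which is the current volume, and $t_3=\frac{11}8u_3-w\in(1,1.2)$.

- If it is tested, the volume becomes $2u_3$ and some load is at least $w+t_3+u_3=2\gamma u_3$.
- If it is untested, the volume becomes $S_3=\frac{27}8(\frac{19}8-w)\in[2.98,3.086]$. On the high machine, it creates the load $\frac{35}8-u_2\ge3.674>\gamma S_3$. This violates Eq. (5).

We conclude that
$$\big(1+\xi,\ \tfrac{27}8;\ S_3\big)\in\mathcal P.$$

**Job 4** is defined by
$$u_4=\frac{27}{8\xi}-S_3=\frac{27}4\Big(\xi+\frac1\xi-\frac{15}8\Big)\in[1.068,1.356],\qquad t_4+u_4=5.55-4.8\xi\in[1.55,1.902].$$
These ranges give $0<t_4<u_4\le S_3$.

If the job is tested, the volume becomes $S'=\frac{27}{8\xi}$.

- On the low machine, it creates the load $6.55-3.8\xi\ge\frac{27}8$. The smaller load is then $\frac{27}8=\xi S'$.
- On the high machine, it creates the load $8.925-4.8\xi\ge\frac{513}{128\xi}=\gamma S'$. This inequality holds at $\xi=0.76$ and at $\xi=\frac56$, and hence between them by convexity.

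By Lemma 8, an untested successor lies in $\mathcal P$. Its volume is
$$S_4=S_3+t_4=30.8625-18.3\xi-\frac{10.125}\xi<3.64,$$
where the last step is the AM–GM inequality.

On the high machine, the untested job creates a load above $4.44>\gamma S_4$, violating Eq. (5). On the low machine, it leaves the smaller load $1+\xi+u_4$, and
$$1+\xi+u_4-\xi S_4=18.3\xi^2-23.1125\xi+\frac{6.75}\xi-1.53125=:g(\xi).$$
The function $g$ is convex for $\xi>0$, with $g'(\frac56)=-2.3325$ and $g(\frac56)=\frac1{60}$. Therefore $g(\xi)>0$ for all $0<\xi\le\frac56$, and this successor violates Eq. (5) as well. This contradiction proves the theorem. $\square$

## 5 Conclusion

For fully online scheduling with uniform testing, randomization lowers the optimal asymptotic ratio on every number $m\ge2$ of machines. The optimal deterministic and high-probability ratios are given by one function $R_m$, evaluated at the single-machine ratios $\varphi$ and $\frac43$.

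Tests comparable to the optimal makespan make the deterministic problem harder. The strict lower bounds are $2.375$ for two machines and $2.5$ in the limit, against asymptotic ratios of about $1.7686$ and $2.3557$.

Three questions remain open. The first is the exact expected asymptotic ratio, which for large $m$ we locate between about $2.07$ and $2.18$. The second is the strict deterministic ratio on two machines, now known to lie in $[2.375,2.4271]$. The third is whether randomization also lowers the strict ratio for every $m\ge3$.

## References

[1] S. Albers. Better bounds for online scheduling. *SIAM Journal on Computing*, 29:459–473, 1999.

[2] S. Albers and A. Eckl. Explorable uncertainty in scheduling with non-uniform testing times. *WAOA 2020*, 127–142. arXiv:2009.13316.

[3] S. Albers and A. Eckl. Scheduling with testing on multiple identical parallel machines. *WADS 2021*. arXiv:2105.02052.

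[4] Y. Bartal, A. Fiat, H. Karloff and R. Vohra. New algorithms for an ancient scheduling problem. *STOC 1992*, 51–58.

[5] C. Dürr, T. Erlebach, N. Megow and J. Meißner. An adversarial model for scheduling with testing. *Algorithmica*, 82:3630–3675, 2020.

[6] G. Galambos and G. J. Woeginger. An on-line scheduling heuristic with better worst-case ratio than Graham's list scheduling. *SIAM Journal on Computing*, 22:349–355, 1993.

[7] M. Gong, J. Fan, G. Lin et al. Multiprocessor scheduling with testing: improved online algorithms and numerical experiments. *Journal of Scheduling*, 2025. Ratios quoted as reported in [8].

[8] M. Gong, Z.-Z. Chen, G. Lin and L. Wang. Randomized algorithms for fully online multiprocessor scheduling with testing. arXiv:2305.01605, 2023.

[9] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.

[10] F. Buld and A. S. Schulz. Scheduling with testing: competitive algorithms for minimizing the total weighted completion time in the adversarial model. arXiv:2606.25166, 2026.

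[11] K.-C. Liang and Y.-C. Liang. Hardness of obligatory-test scheduling on multiple machines. arXiv:2606.02029, 2026.

[12] D. B. Shmoys, J. Wein and D. P. Williamson. Scheduling parallel machines on-line. *SIAM Journal on Computing*, 24:1313–1331, 1995.
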